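# The Minimax Exponent for Error Quantiles in Factor Models with Gaussian Factors and Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately any method can estimate the intercepts of the composite quantile factor model of Huang (2023), which are the quantiles of the idiosyncratic error. We consider $r$ Gaussian factors with Gaussian loadings, with $N$ and $T$ of the same order. The errors are i.i.d. and centered, with an exponential moment and a bounded $\beta$-Hölder density, $0\le\beta\le1$, that is bounded below near the quantile. Up to logarithmic factors, the minimax rate is $(NT)^{-\alpha/2}$, where
$$\alpha=\min\Big\{1,\ \max\Big\{\frac{3r+1}{4r},\ \frac{(1+\beta)(r+2)}{2r+2\beta+1}\Big\}\Big\}.$$
The rate $(NT)^{-1/2}$ is therefore attainable, up to logarithms, if and only if $\beta\ge1-1/r$. For $\beta\le(r-1)/(2r+2)$, the exponent does not depend on the smoothness at all.

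## 1 Introduction

A factor model splits a large panel into a low-rank common component and an idiosyncratic error. Estimation of the common component by principal components is well understood; see Stock and Watson (2002) and Bai (2003). Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021) develop alternatives based on the check loss.

Building on Zou and Yuan (2008), Huang (2023) proposes the composite quantile factor model (CQFM). Along with the factors and loadings, it estimates one intercept for each quantile position, and these intercepts are the quantiles of the error. The supplement of that paper gives them the root-$NT$ expansion of a sample quantile of the true errors, with no smoothness beyond continuity of the error density. The proofs of both of its theorems use this rate. Yet when $N$ and $T$ are comparable, a typical residual differs from the true error by an amount of order $(NT)^{-1/4}$. It is not clear that any estimator can remove this contamination.

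Several lines of work are related. Kong et al. (2019) obtain oracle limits for residual distribution functions of individual series, on the coarser root-$T$ scale. Jochmans and Weidner (2024) correct the empirical distribution of noisy estimates under smoothness conditions, and Chiang et al. (2026) derive the bias of the slope in quantile regression with two-way fixed effects. Horowitz and Markatou (1996) and Bonhomme and Robin (2010) use deconvolution in short panels. The closest rate results concern deconvolution with independent contamination: see Fan (1991), Dattner, Reiß and Trabs (2016) for quantiles, and Delaigle and Meister (2008) for unequal variances. We know of no minimax result for error quantiles in large factor models.

Two features separate our problem from ordinary deconvolution. The contamination is small in cells where both the loading and the factor are near zero. It is also generated by only $r(N+T)$ unknown numbers, so a sufficiently rough error density helps to undo it.

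We make three contributions, all for Gaussian factors and loadings, proportional $N$ and $T$, and the i.i.d. errors described in the abstract. First, we prove that no estimator has a uniform rate better than $(NT)^{-\alpha/2}$. With the three-factor design of Huang (2023) and a merely continuous density, this is $(NT)^{-5/12}$. Second, we construct an estimator that attains the bound up to logarithms when $r$ and $\beta$ are known. Third, the two bounds locate two thresholds: the oracle exponent requires $\beta\ge1-1/r$, and the exponent stops deteriorating at $\beta=(r-1)/(2r+2)$.

Section 2 gives the estimator and its rate. Section 3 gives the lower bound, and Section 4 concludes. The proofs are in the supplement.

## 2 Model estimation and the asymptotic results

### 2.1 The model and the algorithm

We observe the $N\times T$ matrix with entries
$$Y_{it}=\lambda_{0i}'F_{0t}+\varepsilon_{it},\qquad \lambda_{0i},F_{0t}\in\mathbb R^r,\tag{1}$$
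where $r\ge1$ is fixed and known. The errors have density $f$ and distribution function $F_\varepsilon$. For a fixed $\tau\in(0,1)$, the target is $b_{0\tau}=F_\varepsilon^{-1}(\tau)$. CQFM estimates several such quantiles by minimizing $\sum_{k,i,t}\rho_{\tau_k}(Y_{it}-b_{\tau_k}-\lambda_i'F_t)$, where $\rho_\tau$ is the check function.

Put $n=\sqrt{NT}$ and $\ell=\log n$. For $\beta\in[0,1]$, define
$$\nu=\min\Big\{\frac{r+1}{2r},\frac{r+2}{2r+2\beta+1}\Big\},\qquad \alpha_0=\frac{r+2}{2}-\nu\Big(r-\frac12\Big),\qquad\alpha=\min\{1,\alpha_0\}.\tag{2}$$
Let $\beta_1=(r-1)/(2r+2)$. If $\beta\le\beta_1$, the first term in $\nu$ is the smaller one and $\alpha_0=(3r+1)/(4r)$. If $\beta\ge\beta_1$, then $\alpha_0=\nu(1+\beta)$. Thus $\alpha$ is the exponent in the abstract.

For $d\in\{1,r\}$, fix a real, even Schwartz function $K_d$ on $\mathbb R^d$ whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Let $W(y)=\int_{-\infty}^yK_1$. Set
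$$h_j=2^{-j}n^{-1/2},\qquad \kappa_j=2^{-j}\ell^{-3},$$
and let $J$ be the first index with $h_J\le n^{-\nu}$. We split the unit step function into the pieces
$$w_0(y)=W(y/h_0),\qquad w_j(y)=W(y/h_j)-W(y/h_{j-1})\quad(1\le j\le J),$$
$$w_*(y)=\mathbf 1\{y\ge0\}-W(y/h_J).$$

Divide the units into halves $I_1,I_2$ and the periods into halves $J_1,J_2$. The symbol $\operatorname{avg}$ denotes an average over $I_2$, over $J_2$, or over the cells $e=(i,t)$ of $I_2\times J_2$. The algorithm has four steps.

*Step 1.* Let $U$ and $V$ hold the $r$ leading left and right singular vectors of the block $Y^{11}$ indexed by $I_1\times J_1$. Let $S=U'Y^{11}V$. For $i\in I_2$ and $t\in J_2$, compute
$$\hat\lambda_i=n^{-1/2}V'Y_{i,J_1},\qquad \hat F_t=n^{1/2}S^{-1}U'Y_{I_1,t},\qquad \hat\varepsilon_{it}=Y_{it}-\hat\lambda_i'\hat F_t .$$

*Step 2.* For $0\le j\le J$, compute
$$\hat m_j(y)=\frac{\operatorname{avg}K_r(\hat\lambda_i/\kappa_j)K_r(\hat F_t/\kappa_j)\,w_j(y-\hat\varepsilon_{it})}{\operatorname{avg}K_r(\hat\lambda_i/\kappa_j)K_r(\hat F_t/\kappa_j)} .$$

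*Step 3.* If $\beta\ge\beta_1$, set $\hat R=0$. Otherwise let $k_n(y)=n\mathbf 1\{|y|\le1/(2n)\}$. Consider all choices of $\tilde\lambda_i,\tilde F_t\in n^{-5}\mathbb Z^r$ within distance $\ell^3/\sqrt n$ of $\hat\lambda_i,\hat F_t$. Select one that maximizes the $L^2$ norm of
$$\hat g(y)=\operatorname{avg}k_n(y-Y_{it}+\tilde\lambda_i'\tilde F_t),$$
and set $\hat R=w_**\hat g$.

*Step 4.* Let $\hat F_\varepsilon=\sum_{j=0}^J\hat m_j+\hat R$. Let $\hat b_\tau$ minimize $|\hat F_\varepsilon(y)-\tau|$ over the grid $n^{-1}\mathbb Z\cap[-\ell,\ell]$. If a quantity above is undefined, return $0$.

**Remark 1.** Step 1 is a block imputation in the spirit of Bai and Ng (2021). Step 2 estimates finer scales from cells closer to the origin. Observations on which unknown coefficients have little effect are used in a related way by Graham and Powell (2012).

**Remark 2.** The objective in Step 3 is the minimum error entropy criterion of Erdogmus and Principe (2002). We maximize it by exhaustive search, so this step is not a practical algorithm. It is not needed when $\beta\ge\beta_1$.

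### 2.2 Asymptotic results of the estimator

**Assumption 1.** $N,T\to\infty$ with $N/T$ bounded away from $0$ and $\infty$. The stacked loadings in $\mathbb R^{rN}$ and the stacked factors in $\mathbb R^{rT}$ are independent Gaussian vectors. Their coordinates have bounded means, and the eigenvalues of their covariance matrices are bounded away from $0$ and $\infty$.

**Assumption 2.** The density $f$ belongs to the class $\mathcal F(\beta,L)$ of continuous densities with mean zero such that
$$\int e^{|y|}f(y)\,dy\le L,\qquad \|f\|_\infty\le L,\qquad |f(y)-f(z)|\le L|y-z|^\beta\quad(y\ne z),$$
and $f\ge1/L$ on $[b_{0\tau}-1/L,\,b_{0\tau}+1/L]$.

**Assumption 3.** The errors are i.i.d. and independent of the factors and loadings.

Assumption 1 allows serial dependence. It covers the simulation design of Huang (2023), which has standard normal loadings and three Gaussian AR(1) factors. With $\beta=0$, Assumption 2 imposes no modulus of continuity.

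**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$ such that*
$$\sup_{f\in\mathcal F(\beta,L)}P_f\big(|\hat b_\tau-b_{0\tau}|>(\log n)^C\,n^{-\alpha}\big)\to0 .$$

**Remark 3.** The exponent has the following informal explanation. The residual in cell $(i,t)$ is wrong by about $(|\lambda_{0i}|+|F_{0t}|)/\sqrt n$. A feature of $f$ of width $h$ is therefore visible in a fraction $(h\sqrt n)^{2r}$ of the cells. Its contribution to $F_\varepsilon$ can be estimated with standard error $\sqrt h/\{n(h\sqrt n)^r\}$. Ignoring the feature costs $h^{1+\beta}$, while Step 3 estimates its contribution with error about $\sqrt{h/n}$, whatever the smoothness. Balancing the standard error against the smaller of these two costs gives $h=n^{-\nu}$.

## 3 A lower bound for all estimators

Let $\phi$ be the standard normal density.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $L$ exceed a constant that depends only on $\tau$. There are $c>0$ and infinitely differentiable densities $f_{1,n}\in\mathcal F(\beta,L)$, converging uniformly to $\phi\in\mathcal F(\beta,L)$, such that for all large $n$ every estimator $\tilde b$ satisfies*
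$$\max_{f\in\{\phi,\,f_{1,n}\}}P_f\big(|\tilde b-b_{0\tau}(f)|\ge c\,n^{-\alpha}\big)\ge\frac13 .$$
*The estimator may use the distributions of the factors and loadings.*

Theorems 1 and 2 show that $\alpha$ is the minimax exponent. Table 1 lists some cases.

**Table 1.** Minimax rates, up to logarithms.

| $r$ | rate for $0\le\beta\le\beta_1$ | $\beta_1$ | smallest $\beta$ giving $(NT)^{-1/2}$ |
|---|---|---|---|
| 1 | $(NT)^{-1/2}$ | $0$ | $0$ |
| 2 | $(NT)^{-7/16}$ | $1/6$ | $1/2$ |
| 3 | $(NT)^{-5/12}$ | $1/4$ | $2/3$ |
| 6 | $(NT)^{-19/48}$ | $5/14$ | $5/6$ |

**Remark 4.** If $r\ge2$ and $\beta<1-1/r$, the root-$NT$ expansion of the CQFM intercepts cannot hold uniformly over $\mathcal F(\beta,L)$. No reweighting, smoothing or bias correction can restore it. The density $f_{1,n}$ varies with $n$, as is usual in minimax bounds. The theorem makes no claim about a single fixed density, or about the limiting distributions of the estimated factors and loadings.

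**Remark 5.** The proof uses an oscillating perturbation, as in Fan (1991), and a truncated second moment, as in work on spiked matrices such as Perry et al. (2018). The main difficulty is that both hypotheses are mixtures over the factors and loadings, so neither is a product measure. We compare each with a common Gaussian law. A Brascamp–Lieb inequality with exponents close to one then separates the $NT$ cells at a bounded total cost.

## 4 Conclusions

In proportional panels with Gaussian factors and loadings, the best uniform rate for the error quantiles depends on the number of factors. Under Assumptions 1–3, one factor costs at most a logarithmic factor. With two or more, a polynomial loss is unavoidable exactly when $\beta<1-1/r$, and the exponent never falls below $(3r+1)/(4r)$.

We have not determined the logarithmic factors or considered adaptation to $\beta$. Two further questions are the exponent when $N$ and $T$ have different orders, and whether the rate for $\beta<\beta_1$ can be reached in polynomial time.

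---

# Supplementary Material

Constants $c,C>0$ depend only on $r,\beta,\tau,L$, the fixed kernels and the bounds in Assumption 1, and $n$ is large. We write $X\lesssim x$ for $|X|\le\ell^Cx$. The abbreviation "w.h.p." means with probability tending to one, uniformly over $\mathcal F(\beta,L)$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the operator norm.

Besides Bernstein's inequality, we use three published results.

**(A)** (Latała, 2005.) A $p\times q$ matrix with i.i.d. centered entries of bounded fourth moment has expected operator norm at most $C(\sqrt p+\sqrt q)$.

**(B)** (Talagrand's inequality; Massart, 2000.) Let $X_e$ be independent centered vectors in a separable Hilbert space, with norms at most $B$. Suppose $\sum_eE\langle X_e,g\rangle^2\le v$ for every unit vector $g$. Then the norm $Z$ of $\sum_eX_e$ satisfies $Z\le C(EZ+\sqrt{vs}+Bs)$ with probability at least $1-e^{-s}$.

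**(C)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Let $(X_e)$ be Gaussian with covariance $\Sigma\preceq\operatorname{diag}(p_e\Sigma_{ee})$. Then, for nonnegative measurable $g_e$,
$$E\prod_eg_e(X_e)\le\prod_e\big(Eg_e(X_e)^{p_e}\big)^{1/p_e}.$$

## S.1 Lemmas

By Assumption 1, for a constant $\varsigma>0$ we may write $\lambda_{0i}=\lambda_i^\circ+\varsigma\xi_i$ and $F_{0t}=F_t^\circ+\varsigma\xi_t^F$. Here $\xi_i,\xi_t^F$ are i.i.d. $N(0,I_r)$ and independent of the Gaussian vectors $\lambda^\circ,F^\circ$. Let $\mathcal G$ be generated by $\lambda^\circ$, $F^\circ$, the loadings in $I_1$, the factors in $J_1$ and the errors in $I_1\times J_1$.

**Lemma 1.** *There are $\mathcal G$-measurable matrices $H_1,H_2$ such that*
$$\hat\lambda_i=H_1\lambda_{0i}+\delta_i,\qquad \hat F_t=H_2F_{0t}+\eta_t ,$$
*where all the variables $\lambda_{0i},\delta_i,F_{0t},\eta_t,\varepsilon_{it}$, for $i\in I_2$ and $t\in J_2$, are independent given $\mathcal G$. The following hold w.h.p.*

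*(i) The singular values of $H_1,H_2$ lie in $[c,C]$, and $\|H_2H_1'-I_r\|\lesssim1/n$. At least half of the $\lambda_i^\circ$, $i\in I_2$, and half of the $F_t^\circ$, $t\in J_2$, have norm at most $C$.*

*(ii) All $|\delta_i|$ and $|\eta_t|$ are at most $\ell^2/\sqrt n$.*

*(iii) All $|\lambda_{0i}|$ and $|F_{0t}|$ are at most $\ell$, and $\Delta_{it}=\hat\lambda_i'\hat F_t-\lambda_{0i}'F_{0t}$ satisfies $\Delta_{it}-\delta_i'\hat F_t-\hat\lambda_i'\eta_t\lesssim1/n$.*

*Proof.* Write $Y^{11}=\Lambda_1F_1'+\varepsilon^{11}$, and take
$$H_1=n^{-1/2}V'F_1,\quad H_2=n^{1/2}S^{-1}U'\Lambda_1,\quad \delta_i=n^{-1/2}V'\varepsilon_{i,J_1},\quad\eta_t=n^{1/2}S^{-1}U'\varepsilon_{I_1,t}.$$
The independence claim is immediate.

By Chebyshev's inequality, w.h.p. $|\lambda^\circ|^2+|F^\circ|^2\le Cn$, and the eigenvalues of $\Lambda_1'\Lambda_1/n$ and $F_1'F_1/n$ lie in $[c,C]$. By (A) and Markov's inequality, $\|\varepsilon^{11}\|\lesssim\sqrt n$. The diagonal entries of $S$ therefore lie in $[cn,Cn]$.

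Let $P_\Lambda,P_F$ project onto the column spaces of $\Lambda_1,F_1$. From $U=Y^{11}VS^{-1}$ we get $\|(I-P_\Lambda)U\|\lesssim n^{-1/2}$, and likewise $\|(I-P_F)V\|\lesssim n^{-1/2}$. In particular, the singular values of $H_1$ lie in $[c,C]$. Since $E|P_\Lambda\varepsilon^{11}P_F|^2\le C$, we also get $\|U'\varepsilon^{11}V\|\lesssim1$. The identity $H_2H_1'=I_r-S^{-1}U'\varepsilon^{11}V$ completes (i).

Part (ii) follows from Bernstein's inequality for sub-exponential variables. Part (iii) follows from Gaussian tails and
$$\lambda_{0i}'F_{0t}=(\hat\lambda_i-\delta_i)'(H_2H_1')^{-1}(\hat F_t-\eta_t).\qquad\square$$

**Lemma 2.** *Fix $k\ge r+1$. Take between $cn$ and $Cn$ independent Gaussian vectors in $\mathbb R^r$, with bounded means and covariance $\varsigma^2I_r$. Call a set of $k$ indices null if its vectors have a sum of norm at most $n^{-1/2}$. Then w.h.p. there is a probability distribution on null sets whose inclusion probabilities $\pi_i$ satisfy $\sum_i\pi_i^2\lesssim1/n$.*

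*Proof.* Each set is null with probability of order $n^{-r/2}$. The number $Z$ of null sets thus has mean $\mu\asymp n^{k-r/2}$, and $\mu\ge n$.

Two distinct sets are both null with probability at most $Cn^{-r}$, because the second contains a vector independent of the first set. Hence the expected number of ordered pairs of intersecting null sets is at most $Cn^{2k-1-r}+\mu\le C\mu^2/n$. Disjoint sets are independent, so $\operatorname{Var}Z\le C\mu^2/n$, and w.h.p. $Z\ge\mu/2$.

Let $Z_i$ count the null sets containing $i$. The same bound gives $E\sum_iZ_i^2\le C\mu^2/n$. The uniform distribution on null sets has $\pi_i=Z_i/Z$, and Markov's inequality finishes the proof. $\square$

For an array $\Delta$ on $I_2\times J_2$, let $\hat g_\Delta=\operatorname{avg}k_n(\cdot-\varepsilon_e+\Delta_e)$. Let $f_n=k_n*f$.

**Lemma 3.** *Let $\mathcal D$ be a deterministic set of at most $e^{Cn\ell}$ arrays, one of which has all entries $\lesssim n^{-5}$. If $\tilde\Delta$ maximizes $\|\hat g_\Delta\|_2$ over $\mathcal D$, then w.h.p.*
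$$\operatorname{avg}\|f_n(\cdot+\tilde\Delta_e)-\hat g_{\tilde\Delta}\|_2^2\lesssim1/n .$$

*Proof.* Put $g_\Delta=E\hat g_\Delta=\operatorname{avg}f_n(\cdot+\Delta_e)$ and $Z_\Delta=\hat g_\Delta-g_\Delta$. Define
$$\mathcal E(\Delta)=\operatorname{avg}\|f_n(\cdot+\Delta_e)-g_\Delta\|_2^2=\|f_n\|_2^2-\|g_\Delta\|_2^2 .$$
Expanding the squares gives
$$\|\hat g_\Delta\|_2^2-\|\hat g_0\|_2^2\le-\mathcal E(\Delta)+2\{\langle g_\Delta,Z_\Delta\rangle-\langle f_n,Z_0\rangle\}+\|Z_\Delta\|_2^2 .\tag{S.1}$$

The expression in braces is the centered version of $\operatorname{avg}G_e(\varepsilon_e)$, where $G_e=k_n*\{g_\Delta(\cdot-\Delta_e)-f_n\}$. We have $|G_e|\le L$ and $\operatorname{avg}EG_e(\varepsilon_e)^2\le L\mathcal E(\Delta)$. The number of cells is of order $n^2$. By Bernstein's inequality and a union bound, w.h.p. the expression is $\lesssim\sqrt{\mathcal E(\Delta)/n}+1/n$ throughout $\mathcal D$.

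Next, $\|k_n\|_2=\sqrt n$, and $E\{(k_n*g)(\varepsilon_e-\Delta_e)^2\}\le L$ whenever $\|g\|_2=1$. Also $E\|Z_\Delta\|_2\le Cn^{-1/2}$. Apply (B) with $v=Cn^{-2}$, $B=Cn^{-3/2}$ and $s=n\ell^2$. It gives, w.h.p., $\|Z_\Delta\|_2\lesssim n^{-1/2}$ throughout $\mathcal D$.

Finally, $\|k_n(\cdot+u)-k_n\|_2^2\le2n^2|u|$ and $\|\hat g_\Delta\|_2\le\sqrt n$. Comparison with the nearly zero array shows that the left side of (S.1) at $\tilde\Delta$ is at least $-\ell^C/n$. Thus $\mathcal E(\tilde\Delta)\lesssim\sqrt{\mathcal E(\tilde\Delta)/n}+1/n$, so $\mathcal E(\tilde\Delta)\lesssim1/n$. The bound on $Z_{\tilde\Delta}$ completes the proof. $\square$

The remaining lemmas serve the lower bound. Let $b$ be the $\tau$-quantile of $\phi$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi^{(2r)}(0)=1$. For $a\ge0$ and $\omega\ge1$, put
$$\psi(y)=\frac{a\,\chi^{(2r+1)}(\omega(y-b))}{\phi(y)},\qquad\varrho^2=\frac{a^2}{\omega}.\tag{S.2}$$

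**Lemma 4.** *(i) If $X$ is normal with any mean and standard deviation $s\le2$, then*
$$E|\psi(X)|\le Ca(1+\omega s)^{-1},\qquad|E\psi(X)|\le Ca(1+\omega s)^{-2r-2}.$$

*(ii) Let $Z$ be normal with any mean and variance in $[1/2,1]$, and let $\Gamma(d)=E\psi(Z-d/2)\psi(Z+d/2)$. Then $|\Gamma|\le C\varrho^2$. If $D$ is normal with any mean and standard deviation $s\le1$, then*
$$E|\Gamma(D)|\le C\varrho^2(1+\omega s)^{-1},\qquad|E\Gamma(D)|\le C\varrho^2(1+\omega s)^{-2r-2}.$$

*Proof.* The function $\psi$ is bounded by $Ca$ and supported on an interval of length $2/\omega$. This gives the first bound in (i), and the second when $\omega s\le1$. Let $p$ be the density of $X$. On $[b-1,b+1]$, the derivative of $p/\phi$ of order $2r+1$ is bounded by $Cs^{-2r-2}$. Integrating by parts $2r+1$ times gives $|E\psi(X)|\le Ca(\omega s)^{-2r-2}$.

For (ii), take $D$ independent of $Z$. Then $E|\psi(Z-D/2)|\le Ca/\omega$. Given $Z-D/2$, the variable $Z+D/2$ is normal with variance in $[2s^2/3,s^2]$. Apply (i) conditionally. The case $s=0$ gives $|\Gamma|\le C\varrho^2$. $\square$

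**Lemma 5.** *Let $u_1,\dots,u_N,v_1,\dots,v_T$ be independent. Let $X=\sum_{i,t}X_{it}$, where $X_{it}$ is a function of $(u_i,v_t)$ with $|X_{it}|\le\epsilon/n$. Put*
$$\mathcal V=|EX|+\sum_i\sum_{t\ne s}|EX_{it}X_{is}|+\sum_t\sum_{i\ne j}|EX_{it}X_{jt}| .$$
*If $\epsilon$ is below a small constant, then $Ee^{2X}\le\exp\{C(\mathcal V+\epsilon^2)\}$.*

*Proof.* Use the Hoeffding decomposition
$$X=EX+\sum_iX_i^{\rm row}+\sum_tX_t^{\rm col}+\sum_{i,t}X_{it}^\circ .$$
The terms $X_i^{\rm row}=\sum_t\{E(X_{it}\mid u_i)-EX_{it}\}$ are independent, centered and bounded by $C\epsilon$. For $t\ne s$, we have $E\{E(X_{it}\mid u_i)E(X_{is}\mid u_i)\}=EX_{it}X_{is}$. Their variances therefore sum to at most $\mathcal V+\epsilon^2$, and
$$E\exp\Big(6\sum_iX_i^{\rm row}\Big)\le\exp\{C(\mathcal V+\epsilon^2)\}.$$
The same holds for the column terms.

Each $X_{it}^\circ$ is centered in either argument and bounded by $4\epsilon/n$. Symmetrize first in $u$ and then in $v$, using independent signs $\gamma_i,\tilde\gamma_t$. This gives
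$$E\exp\Big(6\sum X_{it}^\circ\Big)\le E\exp\Big(24\sum\gamma_i\tilde\gamma_tX_{it}^\circ\Big)\le\max_iE\exp\Big\{288N\Big(\sum_t\tilde\gamma_tX_{it}^\circ\Big)^2\Big\}\le e^{C\epsilon^2}.$$
The second inequality integrates out $\gamma$ and applies Jensen's inequality over $i$. The third holds because, given $(u,v)$, the inner sum is sub-Gaussian with variance proxy $16T\epsilon^2/n^2$. Hölder's inequality combines the three bounds. $\square$

## S.2 Proof of Theorem 1

Condition on $\mathcal G$, assuming Lemma 1(i), and on the event in Lemma 1(ii). That event restricts each $\delta_i$ and $\eta_t$ separately, so the independence in Lemma 1 is preserved.

Put $m_j=w_j*f$ and $R=w_**f$, so that $F_\varepsilon=\sum_{j=0}^Jm_j+R$. These functions are bounded and $C$-Lipschitz. The Fourier transform of $m_j$, as a distribution, is supported in $[-2/h_j,2/h_j]$. Since $K_1$ has integral one and first moment zero,
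$$\|R\|_\infty\le Ch_J^{1+\beta},\qquad\|m_j\|_\infty\le Ch_j^{1+\beta}\quad(j\ge1).\tag{S.3}$$
All uses of Bernstein's inequality below include a union bound over $j$ and the grid points $y$.

**The weights.** Fix $j$, and write $\kappa=\kappa_j$ and $K^\kappa(x)=\kappa^{-r}K_r(x/\kappa)$. Since $2^J\le2n^{\nu-1/2}\le2n^{1/(2r)}$,
$$(n\kappa^r)^{-1}\lesssim n^{-1/2}.\tag{S.4}$$
Let $A_i=K^\kappa(\hat\lambda_i)$ and $B_t=K^\kappa(\hat F_t)$. Let $\bar A_i=|A_i|(1+|\hat\lambda_i|)$, and define $\bar B_t$ likewise.

The conditional densities $p_i$ of $H_1\lambda_{0i}$ and $q_t$ of $H_2F_{0t}$ are Gaussian, with covariance eigenvalues in $[c,C]$. Hence $\bar A_i\le C\kappa^{-r}$, $E\bar A_i\le C$ and $EA_i=p_i(0)+o(1)$. By Lemma 1(i), $\operatorname{avg}p_i(0)\ge c$. Bernstein's inequality and (S.4) now give, w.h.p.,
$$\operatorname{avg}\bar A_i\le C,\qquad\operatorname{avg}A_i\ge c,$$
and the same holds for the columns.

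It therefore suffices to bound $\operatorname{avg}A_iB_t\{w_j(y-\hat\varepsilon_{it})-m_j(y)\}$. By Lemma 1(iii), this differs by $\lesssim1/n$ from $S_1+S_2$, where
$$S_1=\operatorname{avg}A_iB_t\{w_j(y-\hat\varepsilon_{it})-m_j(y+\Delta_{it})\},$$
$$S_2=\operatorname{avg}A_iB_t\{m_j(y+\delta_i'\hat F_t+\hat\lambda_i'\eta_t)-m_j(y)\}.$$

**The term $S_1$.** Given the row and column variables, its summands are independent and centered. The function $w_j$ is bounded, and $Ew_j(y-\hat\varepsilon_{it})^2\le Ch_j$ for $j\ge1$. Bernstein's inequality gives $S_1\lesssim1/n$ for $j=0$. For $j\ge1$ it gives
$$S_1\lesssim\frac{\sqrt{h_j}}{n\kappa^r}+\frac1{(n\kappa^r)^2}\lesssim n^{-5/4}2^{J(r-1/2)}+\frac1n\lesssim n^{-\alpha_0}+\frac1n .$$

**The mean of $S_2$.** Given $(\delta_i,\eta_t)$, a summand has mean
$$\iint K^\kappa(x)K^\kappa(z)\,p_i(x-\delta_i)\,q_t(z-\eta_t)\,\{m_j(y+\delta_i'z+x'\eta_t)-m_j(y)\}\,dx\,dz .$$
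Truncate the Fourier transforms of $p_i$ and $q_t$ to the ball of radius $\ell$. This changes the integral by $O(n^{-2})$.

After truncation, the function multiplying the two kernels is bounded. In each of $x$ and $z$, its Fourier transform is supported in a ball of radius $\ell+2^{j+1}\ell^2<1/\kappa$. The Fourier transform of $K^\kappa$ equals one on the ball of radius $1/\kappa$, so integration against the kernels evaluates this function at $x=z=0$. There it vanishes. Thus $ES_2=O(n^{-2})$.

**The fluctuation of $S_2$.** The summands are bounded by $g_j\bar A_i\bar B_t$. Here $g_j=Ch_j^{1+\beta}$ for $j\ge1$ by (S.3), and $g_0=C\ell^2/\sqrt n$ by the Lipschitz bound.

Given the column variables, $S_2$ is an average of independent row terms bounded by $Cg_j\bar A_i$. Its conditional mean is an average of independent column terms bounded by $Cg_j\bar B_t$. Two applications of Bernstein's inequality give
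$$S_2-ES_2\lesssim g_j(n\kappa_j^r)^{-1/2}.$$

For $j=0$ this is $\lesssim1/n$. The sequence $h_j^{1+\beta}(n\kappa_j^r)^{-1/2}$ is geometric in $j$ and is $\lesssim1/n$ at $j=0$, so it remains to check $j=J$.

- If $\beta\ge\beta_1$, then $h_J^{1+\beta}\le n^{-\alpha_0}$.
- If $\beta<\beta_1$, then by (S.4) the term is $\lesssim n^{-(r+1)/(2r)-1/4}\le n^{-\alpha_0}$.

Summing over the $O(\ell)$ scales, we obtain w.h.p., uniformly on the grid,
$$\sum_{j=0}^J\{\hat m_j(y)-m_j(y)\}\lesssim n^{-\alpha}.\tag{S.5}$$

**The remainder.** We claim that w.h.p.
$$\|\hat R-R\|_\infty\lesssim n^{-\alpha}.\tag{S.6}$$
For $\beta\ge\beta_1$, this follows from (S.3). Suppose that $\beta<\beta_1$.

The candidates in Step 3 define at most $e^{Cn\ell}$ arrays $\tilde\lambda_i'\tilde F_t-\lambda_{0i}'F_{0t}$, which are independent of the errors in $I_2\times J_2$. By Lemma 1, rounding $H_1\lambda_{0i}$ and $(H_1')^{-1}F_{0t}$ gives a candidate whose array is $\lesssim n^{-5}$. Lemma 3 therefore applies to the selected array $\tilde\Delta$.

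Put $\zeta_e=\|R(\cdot+\tilde\Delta_e)-\hat R\|_\infty$. We have $\|w_*\|_2\le C\sqrt{h_J}$ and $\|k_n*R-R\|_\infty\le C/n$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$(\operatorname{avg}\zeta_e^2)^{1/2}\lesssim\sqrt{h_J/n}+1/n\lesssim n^{-\alpha}.\tag{S.7}$$

Thus $\hat R$ is close to some translate of $R$, and we must show that the translation is harmless. Let $d(u)=\|R(\cdot+u)-R\|_\infty$. This function is even and subadditive, and $d(u)\le C|u|$. Let $e_0$ minimize $\zeta_e$, and put $u_0=\tilde\Delta_{e_0}$. Then $d(\tilde\Delta_e-u_0)\le2\zeta_e$ for every cell $e$.

For $k\in\{r+1,r+2\}$, apply Lemma 2 to the loadings with $|\lambda_i^\circ|\le C$ and to the factors with $|F_t^\circ|\le C$. Let $\mathcal I$ and $\mathcal J$ be null sets of rows and columns. Since $\tilde\lambda_i-H_1\lambda_{0i}\lesssim n^{-1/2}$, and similarly for the factors, each of the four vector sums in
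$$\sum_{e\in\mathcal I\times\mathcal J}\tilde\Delta_e=\Big(\sum_{\mathcal I}\tilde\lambda_i\Big)'\Big(\sum_{\mathcal J}\tilde F_t\Big)-\Big(\sum_{\mathcal I}\lambda_{0i}\Big)'\Big(\sum_{\mathcal J}F_{0t}\Big)$$
is $\lesssim n^{-1/2}$. The left side is therefore $\lesssim1/n$, and subadditivity gives
$$d(k^2u_0)\lesssim\frac1n+\sum_{e\in\mathcal I\times\mathcal J}\zeta_e .$$
Average over $\mathcal I$ and $\mathcal J$, with inclusion probabilities $\pi_i$ and $\tilde\pi_t$ from Lemma 2. By Cauchy–Schwarz and (S.7),
$$d(k^2u_0)\lesssim\frac1n+|\pi|\,|\tilde\pi|\Big(\sum_e\zeta_e^2\Big)^{1/2}\lesssim n^{-\alpha}.$$
The integers $(r+1)^2$ and $(r+2)^2$ are coprime, so $1$ is a fixed integer combination of them. Subadditivity gives $d(u_0)\lesssim n^{-\alpha}$. Since $\|\hat R-R\|_\infty\le\zeta_{e_0}+d(u_0)$, this proves (S.6).

**Inversion.** By (S.5) and (S.6), $\hat F_\varepsilon-F_\varepsilon\lesssim n^{-\alpha}$ on the grid. Because $|b_{0\tau}|\le C$, some grid point satisfies $|F_\varepsilon(y)-\tau|\le L/n$. Hence $F_\varepsilon(\hat b_\tau)-\tau\lesssim n^{-\alpha}$. The lower bound on $f$ near $b_{0\tau}$ completes the proof. $\square$

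## S.3 Proof of Theorem 2

**The two densities.** Take $f_{1,n}=\phi(1+\psi)$, with $\psi$ as in (S.2). Suppose $a\omega^\beta\le c_1$ for a small constant $c_1$. Then $|\psi|\le1/2$, the perturbation $\phi\psi$ has zero integral and zero first moment, and its Hölder constant is at most $Cc_1$. Both densities therefore belong to $\mathcal F(\beta,L)$ when $L$ is large enough.

Their distribution functions differ at $b$ by $a/\omega$, so their $\tau$-quantiles differ by at least $a/(L\omega)$. By Le Cam's two-point argument, it suffices to arrange that $a/\omega=c_1n^{-\alpha}$ and that the two laws of $Y$ are within total variation distance $1/3$.

If $\alpha=1$, take $\omega=1$ and $a=c_1/n$. Even with the factors and loadings revealed, the $\chi^2$ divergence is at most $(1+Cc_1^2/n^2)^{n^2}-1$. This settles the case.

Now let $\alpha<1$, which implies $r\ge2$. Take
$$\omega=n^\nu,\qquad M=\omega/\sqrt n,\qquad\varrho=c_1M^r/n,\qquad a=\varrho\sqrt\omega .$$
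By (2), we have $1\le M\le n^{1/(2r)}$, $a\omega^\beta\le c_1$, $a\to0$ and $a/\omega=c_1n^{-\alpha}$. Moreover,
$$n\varrho^2\le c_1^2,\qquad n^2\varrho^2M^{-2r}=c_1^2 .\tag{S.8}$$

**Side information.** Let $\sigma^2=c_0/n$. We will choose $c_0$ small first, and then $c_1$. Constants $C$ depend on neither of them, while constants $C_0$ may depend on $c_0$.

Write $\lambda_{0i}=x_i+\delta_i$ and $F_{0t}=z_t+\eta_t$. Here the $\delta_i,\eta_t$ are i.i.d. $N(0,\sigma^2I_r)$ and independent of the Gaussian arrays $x,z$; they are unrelated to the variables in Lemma 1. We reveal $x$ and $z$, which can only increase the total variation distance.

Let $s_1(t,s)\ge s_2(t,s)$ be the singular values of the $r\times2$ matrix $(z_t,z_s)$. With probability at least $0.99$,
$$|x|^2+|z|^2\le Cn,\qquad\max_i|x_i|+\max_t|z_t|\le\ell,\tag{S.9}$$
$$\sum_{i,t}(1+M|x_i|+M|z_t|)^{-2r-2}\le Cn^2M^{-2r},\tag{S.10}$$
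$$\sum_i\sum_{t\ne s}\frac{\{1+M|x_i|+Ms_2(t,s)\}^{-2r-2}}{1+Ms_1(t,s)}\le Cn^3M^{-2r},\tag{S.11}$$
and (S.11) also holds with rows and columns exchanged.

These bounds follow from Gaussian tails and Markov's inequality. To verify the expectation in (S.11), bound the density of $(x_i,z_t,z_s)$ by a constant times a centered isotropic Gaussian density. If $|z_s|\ge|z_t|$, then $s_1\ge|z_s|$ and $s_2\ge\operatorname{dist}(z_t,\mathbb Rz_s)/\sqrt2$. Integrating over $x_i$ and the component of $z_t$ orthogonal to $z_s$ gives $CM^{-(2r-1)}$. Integrating $(M|z_s|)^{-1}$ gives $C/M$, since $r\ge2$.

Fix $x,z$ satisfying these bounds. For $\theta=(\delta,\eta)$, define the $N\times T$ arrays
$$\mathcal A\theta=\delta z'+x\eta',\qquad q(\theta)=\delta\eta' .$$
The data are equivalent to $y=Y-xz'=\mathcal A\theta+q(\theta)+\varepsilon$. Call its law $P_f$. Let $Q$ be the Gaussian law of $\mathcal A\theta+\varepsilon$ with standard normal errors. We show that $P_f$ is within distance $0.1$ of $Q$ for $f=f_{1,n}$. The same proof with $\psi=0$ covers $f=\phi$.

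**A truncated second moment.** Let $G$ be the set of $\theta$ for which
$$|\theta|^2+|x'\delta|^2+|z'\eta|^2\le\sqrt{c_0},\qquad\max_i|\delta_i|\le1/M,\qquad\max_t|\eta_t|\le1/M .$$
By (S.9), Markov's inequality and $M\le n^{1/4}$, we have $P(\theta\notin G)\le C\sqrt{c_0}+o(1)$. Since $\mathcal A'q(\theta)=(\delta\eta'z,\ \eta\delta'x)$,
$$|q(\theta)|\le\sqrt{c_0},\qquad|\mathcal A'q(\theta)|\le\sqrt{c_0}\qquad(\theta\in G).\tag{S.12}$$

The part of $P_f$ that comes from $\theta\in G$ has $Q$-density
$$\mathcal L(y)=E\Big[\mathbf 1_G(\theta)\prod_e\frac{f(y_e-(\mathcal A\theta)_e-q_e(\theta))}{\phi(y_e-(\mathcal A\theta)_e)}\ \Big|\ y\Big].$$
Here $e$ ranges over all $NT$ cells, and the expectation is under the linear Gaussian model that defines $Q$.

In that model, draw $\theta^1,\theta^2$ independently from the posterior given $y$. Then $E_Q\mathcal L^2$ is the expectation of the product of the two corresponding integrands. We need two facts about this joint Gaussian law.

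First, the midpoint $\bar\theta=(\theta^1+\theta^2)/2$ is independent of the difference, and
$$(u,v):=\theta^1-\theta^2\sim N\big(0,\ 2\sigma^2(I+\sigma^2\mathcal A'\mathcal A)^{-1}\big).\tag{S.13}$$

Second, the density of $y$ given $(\theta^1,\theta^2)$ is proportional to the product of the two Gaussian likelihoods divided by the density of $Q$. It is therefore normal, with covariance and mean
$$\Sigma=\{2I-(I+\sigma^2\mathcal A\mathcal A')^{-1}\}^{-1},\qquad\mu=2\Sigma\mathcal A\bar\theta .$$
We have $I\preceq\Sigma^{-1}\preceq I+\sigma^2\mathcal A\mathcal A'$. Since $\Sigma$ is a function of $\mathcal A\mathcal A'$ with norm at most one, $\mu=\mathcal A\vartheta$ for some $\vartheta$ with $|\vartheta|\le2|\bar\theta|$.

**Separating the cells.** Put $p_e=1/\Sigma_{ee}$. Then
$$1\le p_e\le(\Sigma^{-1})_{ee}\le1+\sigma^2(|x_i|^2+|z_t|^2)\le2,\qquad\sum_e(p_e-1)\le Cn .$$
Also $\Sigma\preceq I=\operatorname{diag}(p_e\Sigma_{ee})$, so (C) applies given $\theta^1,\theta^2\in G$.

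Write $l^k=\mathcal A\theta^k$ and $q^k=q(\theta^k)$ for $k=1,2$. The factor belonging to cell $e$ is
$$\prod_{k=1}^2\exp\{q_e^k(y_e-l_e^k)-(q_e^k)^2/2\}\,\{1+\psi(y_e-l_e^k-q_e^k)\}.$$
When we compute its $L^{p_e}$ norm, the exponential shifts the mean of $y_e$ by $q_e^1+q_e^2$. Thus (C) bounds the logarithm of the conditional expectation of the product over cells by
$$\langle q^1+q^2,\mu\rangle-\langle q^1,l^1\rangle-\langle q^2,l^2\rangle+\langle q^1,q^2\rangle+\sum_e\frac1{p_e}\log E\,\Xi_e^{p_e},\tag{S.14}$$
where
$$\Xi_e=\{1+\psi(Z_e+\bar q_e-D_e/2)\}\{1+\psi(Z_e+\bar q_e+D_e/2)\},$$
$$Z_e\sim N\big(\mu_e-(\mathcal A\bar\theta)_e,\,1/p_e\big),\qquad\bar q=\frac{q^1+q^2}2,\qquad D=l^1+q^1-l^2-q^2 .$$

By (S.12) and $\mu=\mathcal A\vartheta$, the four inner products in (S.14) total at most $C\sqrt{c_0}$. Since $\Xi_e\ge1/4$, Taylor's formula gives
$$p_e^{-1}\log E\,\Xi_e^{p_e}\le E(\Xi_e-1)+2(p_e-1)E(\Xi_e-1)^2 .$$
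We have $E(\Xi_e-1)^2\le C\varrho^2$, so the last terms sum to at most $Cn\varrho^2$.

By Lemma 4(i), the terms of $E(\Xi_e-1)$ that are linear in $\psi$ sum to $O(n^2\omega^{-2r-2})=o(1)$. In the product term, dropping $\bar q_e$ changes the expectation by at most $C\varrho^2|\bar q_e|$, because the density of $Z_e$ is Lipschitz. By (S.12), $\sum_e|\bar q_e|\le n$.

Let $\Gamma_e$ be the function in Lemma 4(ii) built from $Z_e$. It depends on $(\theta^1,\theta^2)$ only through $\bar\theta$. Using (S.8), we have shown that
$$E_Q\mathcal L^2\le e^{C\sqrt{c_0}+Cc_1^2+o(1)}\,E\big[\mathbf 1\{\theta^1,\theta^2\in G\}\,e^X\big],\qquad X=\sum_e\Gamma_e(D_e).\tag{S.15}$$

**The remaining expectation.** Condition on $\bar\theta$, and put $(\bar x,\bar z)=(x,z)+\bar\theta$. Of the event in (S.15) we keep only the bounds $|\bar x_i-x_i|\le1/M$ and $|\bar z_t-z_t|\le1/M$, which depend on $\bar\theta$ alone. The bilinear terms combine exactly into
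$$D_{it}=u_i'\bar z_t+\bar x_i'v_t .$$

Let $P_*$ be the law under which all $u_i$ and $v_t$ are independent centered normal vectors, with covariances $2\sigma^2(I+\sigma^2z'z)^{-1}$ and $2\sigma^2(I+\sigma^2x'x)^{-1}$, respectively. For small $c_0$, these lie between $\sigma^2I$ and $2\sigma^2I$.

The law (S.13) has $P_*$-density $e^{-\Omega/2}/E_*e^{-\Omega/2}$, where $\Omega=\langle uz',xv'\rangle$. The denominator is at least one, by Jensen's inequality. Moreover, $2|\Omega|\le|x'u|^2+|z'v|^2$, and the right side is a nonnegative Gaussian quadratic form with mean at most $Cc_0$. Hence $E_*e^{-\Omega}\le e^{Cc_0}$, and Cauchy–Schwarz gives
$$E(e^X\mid\bar\theta)\le e^{Cc_0}(E_*e^{2X})^{1/2}.\tag{S.16}$$

We apply Lemma 5 under $P_*$, with $X_{it}=\Gamma_{it}(D_{it})$ and $\epsilon=Cc_1^2$. Note that $\omega\sigma=\sqrt{c_0}\,M$, and that each $D_{it}$ has standard deviation at most one. Bounds (S.10) and (S.11) also hold for $(\bar x,\bar z)$, with a larger constant, since the norms and singular values move by at most $2/M$.

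The variance of $D_{it}$ is at least $\sigma^2(|\bar x_i|^2+|\bar z_t|^2)$. Lemma 4(ii) and (S.10) give
$$|E_*X|\le C_0\varrho^2n^2M^{-2r}.$$

Now take $t\ne s$ with $|\bar z_s|\ge|\bar z_t|$, and let $\bar s_1\ge\bar s_2$ be the singular values of $(\bar z_t,\bar z_s)$. Condition on $u_i'\bar z_s$ and $v_s$, which determine $D_{is}$. The conditional variance of $D_{it}$ is at least
$$\sigma^2\{|\bar x_i|^2+\operatorname{dist}(\bar z_t,\mathbb R\bar z_s)^2\}\ge\sigma^2(|\bar x_i|^2+\bar s_2^2).$$
The variance of $D_{is}$ is at least $\sigma^2\bar s_1^2/2$. The two bounds in Lemma 4(ii) yield
$$|E_*X_{it}X_{is}|\le C_0\varrho^4\,\frac{(1+M|\bar x_i|+M\bar s_2)^{-2r-2}}{1+M\bar s_1}.$$
By (S.11), these terms sum to at most $C_0\varrho^4n^3M^{-2r}$. Pairs in a common column are treated in the same way. By (S.8), $\mathcal V\le C_0c_1^2$, and Lemma 5 gives $E_*e^{2X}\le e^{C_0c_1^2}$.

**Conclusion.** Combining this bound with (S.15) and (S.16), we have
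$$E_Q\mathcal L^2\le\exp\{C\sqrt{c_0}+C_0c_1^2+o(1)\},\qquad E_Q\mathcal L=P(\theta\in G)\ge1-C\sqrt{c_0}-o(1).$$
Choose $c_0$, and then $c_1$, small enough. For large $n$,
$$2\operatorname{TV}(P_f,Q)\le\{E_Q(\mathcal L-1)^2\}^{1/2}+P(\theta\notin G)\le0.2$$
for both densities. The law of $(x,z)$ is the same under the two hypotheses, so the two laws of $Y$ are within total variation distance $0.01+0.2<1/3$. $\square$
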